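# The Worst-Case Dimension of Discriminative Projections for Exact Sparse Representation Classification of Independent Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discriminative projection maps the samples to $\mathbb R^d$ before the sparse representation-based classifier (SRC) is applied. We ask how small $d$ can be if noise-free SRC is to remain exact on $m\ge2$ independent class subspaces of dimension at most $k\ge 2$, when the projection may be chosen with full knowledge of the training set. For $\log m\le\sqrt k/\log^2k$, the worst case over training sets of arbitrary size has order $k\min\{m,\sqrt k\}$. Thus the optimal dimension saturates at $k^{3/2}$, whereas a uniformly random projection can require dimension of order $k\min\{m,k\}$. With at most $n$ samples, where $n\ge\max\{m,k^2,16\}$, the worst case is $k\min\{m,\log n,\sqrt k+\log m\}$ up to a factor $O((\log\log n)^2)$. The lower bounds hold for every linear projection and assume no margin or conditioning. We also show that, for $\log m\le\sqrt k/\log^2k$, the least dimension in which any $m$ normed spaces of dimension $k$ can be embedded together isometrically has order $k\min\{m,\sqrt k\}$.

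**Key words.** sparse representation, discriminative projection, subspace-preserving recovery, feature dimension, universal normed space

**AMS subject classifications.** 68T10, 94A12, 46B07, 52A21

## 1. Introduction and related works

The SRC of Wright et al. [26] expands a testing image in the training images with minimal $\ell_1$-norm and selects the class with the smallest residual. It is usually run after a linear reduction of dimension. Wright et al. argued that the choice of features matters little once there are enough of them, and they used random features. Later work learns the projection instead [27]. In particular, the discriminative projection and representation-based classification (DPRC) method of Deng, Peng, and Zhu [6] normalizes the samples, learns a matrix $P$ with $d$ orthonormal columns, and runs SRC on the projected data. In their experiment on $d$, the recognition rate rises and then levels off. Their analysis concerns the optimization algorithm, and it leaves two questions open. How many learned features does SRC need? How many can learning save over a random choice?

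Known results give conditions for a fixed dictionary [7, 22], or sufficient dimensions for random projections [11, 25]. Arpit, Nwogu, and Govindaraju [2] proposed $2m$ learned directions for $m$ independent subspaces, but such a projection annihilates some testing samples as soon as a class has dimension above $2m$. We are not aware of a previous determination of the optimal worst-case dimension.

The question turns out to be a finite form of a problem of Mazur [16, Problem 41], who asked whether one finite-dimensional normed space can contain every $k$-dimensional one isometrically. The answer is negative [3, 10]. For a family of polynomially many spaces, the random quotients of Szarek and Tomczak-Jaegermann [24] give a common space of dimension $O(k^2)$. Metric entropy arguments [20] give lower bounds for very large families, but say nothing beyond the trivial bound $k$ when $m\le e^k$.

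We study noise-free SRC with $m$ independent class subspaces of dimension at most $k$. The contributions are the following.

1. We construct an exact projection of dimension $O(k^{3/2}+k\log m\log^2k)$ for every such training set, whatever its size. Uniformly random projections can need dimension of order $k\min\{m,k\}$.
2. We prove that some training sets admit no exact projection of dimension below $ck\min\{m,\sqrt k\}$. This matches the upper bound when $\log m\le\sqrt k/\log^2k$. The same two bounds hold for the finite form of Mazur's problem.
3. For at most $n$ samples, with $n\ge\max\{m,k^2,16\}$, we determine the worst-case dimension in all three parameters up to a factor $O((\log\log n)^2)$.

The construction combines the exchange argument for D-optimal designs [14], the Count-Min sketch [4], and Maurey's sampling method. Malykhin and Ryutin [15] used combinatorial designs in a related way for a different problem on mixed norms. The lower bounds use Gluskin's random spaces [8], his application of Šidák's inequality [9], and the rank method of Alon [1].

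### 1.1. Notations

We write $[m]=\{1,\dots,m\}$. The Euclidean norm of a vector is $|x|$, and the operator and Frobenius norms of a matrix are $\|A\|$ and $\|A\|_F$. The absolute convex hull of a set $Y$ is $\operatorname{conv}(Y\cup-Y)$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.2. Organization

Section 2 defines exact projections and states the main theorems. Section 3 constructs the projection, and section 4 proves the lower bounds. Section 5 compares learned and random projections. Section 6 contains concluding remarks.

## 2. Representation-based classification after projection

A *training set* is a matrix $X=[X_1,\dots,X_m]\in\mathbb R^{r\times n}$ with columns of unit length, where $X_i$ holds the samples of class $i$. Throughout, the class subspaces $S_i=\operatorname{range}X_i$ are assumed *independent*, that is, their sum is direct. This standard assumption makes SRC exact before projection. The ambient dimension $r$ is unrestricted.

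Let $P\in\mathbb R^{r\times d}$ satisfy $P^TP=I_d$. For a noise-free testing sample $y$, SRC solves

$$\min_{w=(w_1,\dots,w_m)}\|w\|_1\quad\text{s.t.}\quad P^TXw=P^Ty, \tag{2.1}$$

and selects the class $i$ with the least residual $|P^Ty-P^TX_iw_i|$. As in [6], the columns are not renormalized after projection.

**Definition 2.1.** The projection $P$ is *exact* for $X$ if, for every $j$ and every nonzero $y\in S_j$, we have $P^Ty\ne0$ and every solution of (2.1) is supported on class $j$. Let $d(X)$ be the least dimension of an exact projection. Let $d(m,k,n)$ be the maximum of $d(X)$ over training sets with at most $m$ classes, each of dimension at most $k$, and at most $n$ samples in total. Put $d(m,k)=\sup_n d(m,k,n)$.

A *host* of normed spaces $E_1,\dots,E_m$ is a normed space into which each $E_i$ embeds linearly and isometrically. Let $\hat d(m,k)$ be the least $d$ such that any $m$ real normed spaces of dimension at most $k$ have a host of dimension at most $d$.

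**Theorem 2.2.** *For all $m,k\ge2$,*

$$c\,k\min\{m,\sqrt k\}\ \le\ d(m,k)\ \le\ C\,k\min\{m,\ \sqrt k+\log m\,\log^2k\},$$

*and the same bounds hold for $\hat d(m,k)$. In particular, both quantities have order $k\min\{m,\sqrt k\}$ when $\log m\le\sqrt k/\log^2k$.*

**Theorem 2.3.** *Let $m,k\ge2$ and $n\ge\max\{m,k^2,16\}$, and put $\Phi=k\min\{m,\ \log n,\ \sqrt k+\log m\}$. Then*

$$\frac{c\,\Phi}{(\log\log n)^2}\ \le\ d(m,k,n)\ \le\ C\,\Phi\,(\log\log n)^2 .$$

The link between the two problems is the *class norm* on $S_i$,

$$\|x\|_i=\min\{\|w_i\|_1: X_iw_i=x\},$$

whose unit ball is the absolute convex hull of the samples of class $i$. For arbitrary normed spaces $(E_i,\|\cdot\|_i)$, call a subspace $\mathcal N\subset E_1\oplus\dots\oplus E_m$ *separating* if

$$\|h_j\|_j<\sum_{i\ne j}\|h_i\|_i\qquad\text{for all nonzero }h\in\mathcal N\text{ and all }j. \tag{2.2}$$

Part (i) of the next lemma is a form of the null space condition in [7].

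**Lemma 2.4.**

(i) *$P$ is exact if and only if $\mathcal N_P=\{h\in\bigoplus_i S_i:P^T\sum_ih_i=0\}$ is separating. Moreover, $d(X)$ is the least codimension of a separating subspace.*

(ii) *A separating subspace of codimension $d$ gives a host of dimension $d$.*

(iii) *A host of dimension $d$ gives a subspace of codimension at most $d$ on which (2.2) holds with $\le$ in place of $<$.*

*Proof.* (i) Suppose $\mathcal N_P$ is separating, and let $0\ne y\in S_j$. Then $P^Ty\neq0$, since otherwise $y$ itself violates (2.2). Given a feasible $w$, put $h_j=X_jw_j-y$ and $h_i=X_iw_i$ for $i\ne j$. Then $h\in\mathcal N_P$. If $h\ne0$, then

$$\|y\|_j\le\|w_j\|_1+\|h_j\|_j<\|w\|_1,$$

so $w$ is not optimal. If $h=0$, then $X_jw_j=y$, and optimality forces $w_i=0$ for $i\ne j$.

Conversely, suppose $P$ is exact and $h\neq0$ violates (2.2) at $j$. Then $y=-h_j\ne0$. By exactness the optimal value of (2.1) is $\|y\|_j$. But the $h_i$ with $i\ne j$ give a feasible point of no greater cost that vanishes on class $j$, a contradiction.

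Finally, $\mathcal N_P$ has codimension at most $d$. By independence, we may identify $\bigoplus_i S_i$ with $\operatorname{range}X$. Any subspace $\mathcal N$ equals $\mathcal N_P$ when the columns of $P$ form an orthonormal basis of its orthogonal complement in $\operatorname{range}X$.

(ii) Take the quotient of the $\ell_1$-sum of the $E_i$ by $\mathcal N$. For $x\in E_j$ and $h\in\mathcal N$, we have $\|x+h_j\|_j+\sum_{i\ne j}\|h_i\|_i\ge\|x\|_j$. Hence the quotient map is isometric on $E_j$.

(iii) If $T_i$ are the embeddings, take the kernel of $h\mapsto\sum_iT_ih_i$ and use the triangle inequality. ∎

**Remark 2.5.** Under an exact projection the residual rule always returns the true class. If $X$ has at least $d+2$ classes, the converse also holds, so exactness is not an artificial strengthening.

Indeed, suppose $P$ is not exact. If $P^T$ annihilates a testing sample, all residuals tie. Otherwise let $j$ be an index at which (2.2) fails. Let $W$ be the set of $y\in S_j$ for which (2.1) has a feasible point of cost at most $1$ that vanishes on class $j$. Choose $y\in W$ maximizing $\beta=\|y\|_j$, so that $\beta\ge1$. Every feasible $w$ satisfies

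$$\beta\le\|w_j\|_1+\beta\sum_{i\ne j}\|w_i\|_1\le\beta\|w\|_1 .$$

Thus some solution vanishes on class $j$, and it can be chosen with at most $d$ nonzero entries. Another class is then unused and has the same residual as class $j$.

## 3. The construction of a discriminative projection

The construction has two stages. The first chooses $O(k)$ features for each class, adapted to its norm. The second adds features of different classes into shared buckets.

### 3.1. Choosing features within a class

**Lemma 3.1.** *Let $E$ be a normed space of dimension at most $k$, and let $p=26k$. There is a linear map $U:E\to\mathbb R^p$ such that*

$$\|Ux\|_\infty\le\|x\|\le\tfrac15|Ux|\qquad(x\in E).$$

*Proof.* Identify $E$ with $\mathbb R^{k'}$. Choose $u_1,\dots,u_p$ in the dual unit ball to maximize $\det M$, where $M=\sum_lu_lu_l^T$. Put $Ux=(\langle u_l,x\rangle)_l$. The first inequality is immediate.

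Let $u$ lie in the dual unit ball, and put $\tau=u^TM^{-1}u$ and $\tau_l=u_l^TM^{-1}u_l$. Replacing $u_l$ by $u$ multiplies the determinant by

$$(1+\tau)(1-\tau_l)+(u^TM^{-1}u_l)^2,$$

which is therefore at most $1$. Summing over $l$ gives $(1+\tau)(p-k')+\tau\le p$. Hence $\tau\le k'/(p-k'+1)\le1/25$, and $\langle u,x\rangle^2\le\tau\,x^TMx\le|Ux|^2/25$. ∎

### 3.2. Hashing the features across classes

Write $z=(z_1,\dots,z_m)\in(\mathbb R^p)^m$, with entries $z_{il}$. Given maps $\pi_{la}:[m]\to[64t]$ for $l\in[p]$ and $a\in[q]$, consider the $64tpq$ equations

$$\sum_{i:\ \pi_{la}(i)=b}z_{il}=0\qquad(l\in[p],\ a\in[q],\ b\in[64t]). \tag{3.1}$$

**Lemma 3.2.** *Let $m\ge2$, and let $t,q,s$ be positive integers with $s\le p$ and*

$$q\ge\frac{2t\log m}{s}+\log\frac{ep}{s}.$$

*The maps $\pi_{la}$ can be chosen so that the following holds. If $z$ satisfies (3.1) and $\sum_{i\ne j}\|z_i\|_\infty\le1$, then fewer than $s$ entries of $z_j$ have modulus at least $1/t$.*

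*Proof.* Choose all values $\pi_{la}(i)$ independently and uniformly. Fix $j$, a tuple $J\in([m]\setminus\{j\})^t$, and a set $B\subset[p]$ of size $s$. Say that $J$ *hits* $(l,a)$ if $\pi_{la}(i)=\pi_{la}(j)$ for some entry $i$ of $J$.

These events are independent for distinct pairs $(l,a)$, and each has probability at most $1/64$. So $J$ hits at least half of $B\times[q]$ with probability at most $2^{qs}64^{-qs/2}=4^{-qs}$. The number of triples $(j,J,B)$ is at most $m^{t+1}(ep/s)^s\le e^{qs}$. We may therefore fix maps for which, in every triple, $J$ hits less than half of $B\times[q]$.

Suppose now that $z$ satisfies the hypotheses and $|z_{jl}|\ge1/t$ on a set $B$ of size $s$. Choose a probability vector $\omega$ on $[m]\setminus\{j\}$ with $\omega_i\ge\|z_i\|_\infty$. For each $(l,a)\in B\times[q]$, equation (3.1) shows that the indices $i\ne j$ with $\pi_{la}(i)=\pi_{la}(j)$ have $\omega$-mass at least $1/t$.

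Draw the $t$ entries of $J$ independently from $\omega$. Each pair in $B\times[q]$ is hit with probability at least $1-(1-1/t)^t>1/2$. Hence some $J$ hits more than half of the pairs, a contradiction. ∎

**Proposition 3.3.** *For $m,p\ge2$ there is a subspace of $(\mathbb R^p)^m$ of codimension at most $Cp(\sqrt p+\log m\log^2p)$ on which*

$$|z_j|\le4\sum_{i\ne j}\|z_i\|_\infty\qquad\text{for all }j. \tag{3.2}$$

*Proof.* Let $T$ be the largest power of two not exceeding $\sqrt p$. For $t=1,2,4,\dots,T$, put

$$a_t=\min\{T/t,\ 1+\log_2T\},\qquad s_t=\Big\lceil \frac{t^2}{a_t}\Big\rceil,\qquad q_t=\Big\lceil\frac{2a_t\log m}{t}+\log\frac{ep}{s_t}\Big\rceil. \tag{3.3}$$

Then $s_t\le p$, $\sum_t1/a_t\le3$, and $\sum_ta_t\le(1+\log_2T)^2$. Impose the equations of Lemma 3.2 for all these $t$. Since $p/s_t\le4(T/t)^3$, their number is

$$64p\sum_ttq_t\le Cp\sum_t\Big(a_t\log m+t+t\log\frac Tt\Big)\le Cp\,(\log m\log^2p+\sqrt p).$$

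By homogeneity it suffices to prove $|z_j|\le4$ when $\sum_{i\ne j}\|z_i\|_\infty\le1$. Since $s_1=1$, all entries of $z_j$ have modulus below $1$. For $t\ge2$, at most $s_t-1<t^2/a_t$ entries have modulus in $[1/t,2/t)$. The remaining entries have modulus below $1/T$. Therefore

$$|z_j|^2\le\sum_t\frac4{a_t}+\frac p{T^2}\le16.\qquad∎$$

### 3.3. Assembling the projection

---

**Algorithm 3.1.** An exact projection.

**Input:** A training set $X$ with $m$ independent classes of dimension at most $k$.

**s1.** For each class norm, choose $U_i:S_i\to\mathbb R^{26k}$ as in Lemma 3.1.

**s2.** For each scale $t$ in (3.3), with $p=26k$, choose maps $\pi_{la}$ as in Lemma 3.2.

**s3.** Let $\mathcal N$ consist of the vectors $\sum_ih_i$, $h_i\in S_i$, for which $(U_ih_i)_i$ satisfies (3.1) at every scale.

**Output:** A matrix $P$ whose columns form an orthonormal basis of $\mathcal N^\perp\cap\operatorname{range}X$.

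---

**Theorem 3.4.** *Let $m,k\ge2$. Any $m$ normed spaces of dimension at most $k$ have a separating subspace of codimension at most $Ck(\sqrt k+\log m\log^2k)$. In particular, Algorithm 3.1 returns an exact projection of at most this dimension.*

*Proof.* Let $\mathcal N$ be the preimage of the subspace in Proposition 3.3 under $h\mapsto(U_ih_i)_i$. For $h\in\mathcal N$,

$$\|h_j\|_j\le\tfrac15|U_jh_j|\le\tfrac45\sum_{i\ne j}\|U_ih_i\|_\infty\le\tfrac45\sum_{i\ne j}\|h_i\|_i .$$

If the last sum vanishes, then $h=0$. So (2.2) holds, and Lemma 2.4 gives exactness. ∎

For small training sets a standard random construction does better.

**Proposition 3.5.** *For $n\ge2$, we have $d(m,k,n)\le Ck\log n$.*

*Proof.* By John's theorem, each $S_i$ has a Euclidean norm with $|x|\le\|x\|_i\le\sqrt k\,|x|$. Give $\bigoplus_i S_i$ the orthogonal sum of these structures. The unit ball $K$ of $\sum_i\|h_i\|_i$ is the absolute convex hull of at most $n$ vectors of length at most $1$. Its Gaussian width therefore satisfies $\mathbb E\max_{x\in K}\langle g,x\rangle\le\sqrt{2\log(2n)}$.

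The low $M^*$-estimate [19] states that, for each $d\geq 1$, there is a subspace of codimension at most $d$ on which $|h|/\|h\|_K$ is at most $C/\sqrt d$ times this width. For $d=\lceil Ck\log n\rceil$ with $C$ large, we obtain $\|h_j\|_j\le\sqrt k\,|h|\le\frac13\sum_i\|h_i\|_i$. This implies (2.2). ∎

## 4. Lower bounds for all projections

By Lemma 2.4, it suffices to find class norms with no host of small dimension. We use the following facts, in which $g$ is a standard Gaussian vector.

- **(G1)** An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [5].
- **(G2)** If $M$ is positive semidefinite, then $\Pr(\langle g,Mg\rangle<\operatorname{tr}M-2\|M\|_F\sqrt t)\le e^{-t}$ [12].
- **(G3)** The Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures [23].
- **(G4)** For a nonempty closed set $Q$, $\mathbb E\exp(\operatorname{dist}(g,Q)^2/4)\le1/\Pr(g\in Q)$ [18].

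### 4.1. Random functionals

The next lemma produces one family of functionals that defeats all subspaces of at least half the full dimension.

**Lemma 4.1.** *There are absolute constants $C_0,k_0\in\mathbb N$ with the following property. Let $k\ge k_0$, $2\le m\le10^{-6}\sqrt k$, and $N=C_0m^2k$. There are vectors $g_{il}\in\mathbb R^k$, $i\in[m]$, $l\in[N]$, such that, with $f_i(x)=\max_l|\langle g_{il},x\rangle|$,*

(a) *$|g_{il}|\le2\sqrt k$ and $\sum_l\langle g_{il},x\rangle^2\le9N|x|^2$ for all $i,l,x$;*

(b) *for every subspace $\mathcal N\subset(\mathbb R^k)^m$ of dimension at least $mk/2$, there are $h\in\mathcal N$ and $j$ with*

$$|h|\le2\sqrt k,\qquad f_j(h_j)\ge\frac k{10},\qquad\sum_{i\ne j}f_i(h_i)\le\frac k{1000}.$$

*Proof.* We choose $C_0$ first and then take $k_0$ large. Let the $g_{il}$ be independent standard Gaussian vectors, and put $s=\lceil k^{3/4}\rceil$. Call class $i$ *regular* if it satisfies (a) and

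$$\sum_{l\in B}\langle g_{il},x\rangle^2\le4k|x|^2\qquad\text{for all }x\text{ and all }B\subset[N]\text{ of size at most }s. \tag{4.1}$$

By (G1), some class is irregular with probability at most $mN^se^{-k/8}+me^{-N/2}<1/4$.

*Step 1: a fixed block column.* Let $\mathcal A_j$ be the set of matrices $A\in\mathbb R^{mk\times k}$, with square blocks $A_1,\dots,A_m$, such that $\|A\|\le1$ and $A_j$ is symmetric positive semidefinite with trace at least $k/2$. Fix $j$ and $A\in\mathcal A_j$. Condition on the classes $i\ne j$, and suppose they are regular.

Put $H_i=\|A_i\|_F^2$, so that $\sum_iH_i\le k$, and put $v_{il}=A_i^Tg_{il}$. Let $B_i$ index the $s$ longest of the vectors $v_{il}$. Applying (4.1) to the columns of $A_i$ gives

$$\sum_{l\in B_i}|v_{il}|^2\le4kH_i,\qquad|v_{il}|^2\le\frac{4kH_i}{s}\quad(l\notin B_i).$$

Also $|v_{il}|^2\le4k$ for all $l$. Define

$$b_i=200\sqrt k+\Big(\frac{40kH_i\log k}{s}\Big)^{1/2},\qquad Q=\{x:\ f_i(A_ix)\le b_i\text{ for all }i\ne j\}.$$

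By the Cauchy–Schwarz inequality,

$$\sum_ib_i\le200m\sqrt k+k\Big(\frac{40m\log k}{s}\Big)^{1/2}\le\frac k{2000}. \tag{4.2}$$

The set $Q$ is the intersection of the slabs $|\langle v_{il},x\rangle|\le b_i$. For $l\in B_i$, Chebyshev's inequality shows that a standard Gaussian vector misses the slab with probability at most $|v_{il}|^2/(40000k)\le10^{-4}$. These probabilities sum to at most $10^{-4}k$ over all $i$ and $l\in B_i$. For $l\notin B_i$, the Gaussian tail bound gives probability at most $2k^{-5}$, and these sum to at most $1$. By (G3) and the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$, the Gaussian measure of $Q$ is at least $e^{-k/2048}$.

Call a vector $g$ *good* if

$$|g|\le2\sqrt k,\qquad\langle g,A_jg\rangle\ge k/4,\qquad\operatorname{dist}(g,Q)\le\sqrt k/16 .$$

By Gaussian concentration, (G2), and (G4), a standard Gaussian vector fails to be good with probability at most

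$$e^{-k/2}+e^{-k/64}+e^{-k/2048}\le e^{-k/4096}.$$

So, outside conditional probability $e^{-Nk/4096}$, some $g_{jl}$ is good. Let $x$ be its nearest point in $Q$. Since $Q$ is convex and contains $0$, we have $|x|\le2\sqrt k$. Moreover,

$$f_j(A_jx)\ge\frac k4-2\sqrt k\cdot\frac{\sqrt k}{16}=\frac k8,\qquad\sum_{i\ne j}f_i(A_ix)\le\frac k{2000}. \tag{4.3}$$

*Step 2: all block columns.* Put $\delta=1/(8000m)$. Each $\mathcal A_j$ contains a $\delta$-net in operator norm of size at most $(3/\delta)^{mk^2}$. For a sufficiently large absolute $C_0$,

$$m\,(24000m)^{mk^2}\exp(-C_0m^2k^2/4096)<1/4 .$$

Hence we may fix a realization in which all classes are regular and every point $A$ of every net admits an $x$ with $|x|\le2\sqrt k$ satisfying (4.3).

Let $\Pi$ be the orthogonal projector onto $\mathcal N$. Since $\operatorname{tr}\Pi\ge mk/2$, some diagonal block, say the $j$th, has trace at least $k/2$. The $j$th block column $A'$ of $\Pi$ then lies in $\mathcal A_j$.

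Take a net point $A$ within $\delta$ of $A'$ and the corresponding $x$. Put $h=A'x\in\mathcal N$. Then $|h|\le2\sqrt k$, and

$$|f_i(h_i)-f_i(A_ix)|\le4\delta k=\frac{k}{2000m}\qquad\text{for every }i.$$

Together with (4.3), this proves (b). ∎

### 4.2. Reducing the number of samples

The vertices of the unit balls of the $f_i$ could serve as training samples. Theorem 2.3 requires a much smaller set, which the next lemma supplies.

**Lemma 4.2.** *Let $N\ge k\ge2$ and $D\ge1$. Suppose $g_1,\dots,g_N\in\mathbb R^k$ satisfy $|g_l|\le2\sqrt k$ and $\sum_l\langle g_l,x\rangle^2\le9N|x|^2$ for all $x$. Put $f(x)=\max_l|\langle g_l,x\rangle|$ and $b=2\log(4N)$. There is a set of at most $Ck(9bN/k)^{512D}$ points whose absolute convex hull is the unit ball of a norm satisfying*

$$\tfrac13f(y)\le\|y\|\le2f(y)+\sqrt{k/D}\,|y|. \tag{4.4}$$

*Proof.* Put $a=32\log(9bN/k)$ and $\varphi(u)=\frac12(|u|-1)_+^2$. Let $\mu$ be the probability measure with density proportional to $e^{-V}$, where

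$$V(x)=\frac{ak}2|x|^2+b\sum_l\varphi(\langle g_l,x\rangle).$$

We use twice that marginals of log-concave functions are log-concave [21].

First, the convolution of $\exp(-b\sum_l\varphi(\langle g_l,\cdot\rangle))$ with a centered Gaussian density is even and log-concave, so it is largest at $0$. Completing the square gives $\mathbb E_\mu e^{\langle\theta,x\rangle}\le e^{|\theta|^2/(2ak)}$. Consequently,

$$\mu\big(|\langle g_l,x\rangle|\ge\tfrac12\big)\le2e^{-a/32}. \tag{4.5}$$

Second, if $g_l\neq0$, then $\langle g_l,x\rangle$ has density $e^{-b\varphi(u)}\psi(u)$, where $\psi$ is even and nonincreasing on $[0,\infty)$. Comparing the regions $|u|>2$ and $|u|\le1$ gives

$$\mu(|\langle g_l,x\rangle|>2)\le\int_1^\infty e^{-bv^2/2}\,dv\le\frac1{4N}.$$

Thus $\mu(f\le2)\ge3/4$.

Let $Y=\{y:f(y)\le\frac12,\ |y|^2\le D/k\}$. Fix $y\in Y$, and let $\mu_y$ be the translate of $\mu$ by $y$. For $|v|\le\frac12$, the remainder $\varphi(u+v)-\varphi(u)-\varphi'(u)v$ vanishes when $|u|<\frac12$, and it is always at most $v^2/2$. Since $\mathbb E_\mu\nabla V=0$, inequality (4.5) bounds the relative entropy:

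$$\mathrm{KL}(\mu_y\|\mu)=\mathbb E_\mu[V(x+y)-V(x)]\le\frac{ak}2|y|^2+9bNe^{-a/32}|y|^2\le aD .$$

Let $H$ be a closed half-space containing $y$, and put $E=H\cap\{f\le3\}$. By symmetry, $\mu_y(H)\ge1/2$. Also $\mu_y(f\le3)\ge3/4$, so $\mu_y(E)\ge1/4$. The entropy inequality

$$\mu_y(E)\log\frac1{\mu(E)}\le\mathrm{KL}(\mu_y\|\mu)+\log2$$

now gives $\mu(E)\ge\varepsilon:=e^{-8aD}$.

We apply the $\varepsilon$-net theorem [17, Chapter 10]: for any probability measure on $\mathbb R^k$ and $\varepsilon\le1/2$, some $C(k/\varepsilon)\log(1/\varepsilon)$ points of its support meet every closed half-space of measure at least $\varepsilon$. For $\mu$ conditioned on $\{f\le3\}$, this gives at most $Ck\varepsilon^{-2}=Ck(9bN/k)^{512D}$ points of $\{f\le3\}$. They meet every closed half-space that meets $Y$. By separation, their convex hull contains $Y$. Their absolute convex hull thus lies between $Y$ and $\{f\le3\}$, which gives (4.4). ∎

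**Proposition 4.3.** *Let $k\ge k_0$ and $2\le m\le10^{-6}\sqrt k$. There is a training set with $m$ mutually orthogonal classes of dimension at most $k+1$, and at most $k(m\log k)^{Cm}$ samples, whose class norms have no host of dimension at most $mk/2$.*

*Proof.* Apply Lemma 4.2 with $D=10^4m$ to each family $(g_{il})_l$ from Lemma 4.1. We obtain norms $\|\cdot\|_i$ on $\mathbb R^k$, each generated by at most $k(m\log k)^{Cm}$ points.

Suppose they have a host of dimension at most $mk/2$. Let $\mathcal N$ be the subspace from Lemma 2.4(iii), and take $h$ and $j$ from Lemma 4.1(b). By (4.4),

$$\sum_{i\ne j}\|h_i\|_i\le\frac k{500}+\sqrt{\frac kD}\,\sqrt m\,|h|\le\frac k{500}+\frac k{50}<\frac k{30}\le\|h_j\|_j ,$$

a contradiction.

It remains to give the samples unit length. Scale the generating points of each class into the Euclidean unit ball, and replace each point $x$ by the two points $(x,\pm\sqrt{1-|x|^2})\in\mathbb R^{k+1}$. The new absolute convex hull contains the old one and projects onto it. So the new class norm restricts to the old one on $\mathbb R^k$, and a host of the new norms is a host of the old. Finally, place the classes in mutually orthogonal subspaces. ∎

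### 4.3. Many classes

For very large $m$, we use the fact that there are far more training sets than discretized embeddings.

**Proposition 4.4.** *Let $k\ge2$ and $m\ge\max\{k,m_1\}$, where $m_1$ is an absolute constant, and put $L=\log m$. There is a training set with $m$ mutually orthogonal classes of dimension $k$, and at most $Cmk^2L\log(kL)$ samples, such that every host of its class norms has dimension at least*

$$\frac{c\,kL}{\log k\,\log(kL)} .$$

*Proof.* With a large absolute constant $C_1$, put

$$N=\lceil C_1k^2L\log(kL)\rceil,\qquad\rho=\frac{\log(2N)}{k-1},\qquad\gamma=\sqrt{1-e^{-2\rho}} .$$

A spherical cap $\{\langle x,e\rangle>\gamma\}$ has area at most that of a hemisphere of radius $\sqrt{1-\gamma^2}$, because its convex hull lies in the half-ball with the same base. Hence $\{|\langle x,e\rangle|>\gamma\}$ has normalized measure at most $(1-\gamma^2)^{(k-1)/2}=1/(2N)$. Choosing greedily, we find unit vectors $x_1,\dots,x_N$ such that all inner products of distinct members of $e_1,\dots,e_k,x_1,\dots,x_N$ have modulus at most $\gamma$.

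For $\Omega\subset[m]\times[N]$, let class $i$ consist of $e_1,\dots,e_k$ and the $x_l$ with $(i,l)\in\Omega$, in its own copy of $\mathbb R^k$. Then $\|x_l\|_i\le1$ if $(i,l)\in\Omega$, and $\|x_l\|_i\ge1/\gamma$ otherwise. Let $d$ be the least integer such that each of these $2^{mN}$ training sets has a host of dimension $d$. We may assume $d\le kL$.

*Step 1: many training sets share one embedding.* An Auerbach basis identifies each host with $\mathbb R^d$ so that $\|z\|_\infty\le\|z\|\le\|z\|_1$. The embeddings $T_i$ are then $d\times k$ matrices with entries in $[-1,1]$.

Put $\eta=(1-\gamma)/4\ge1/(32N^2)$, and round the entries toward zero to multiples of $\eta/(dk)$. The rounded maps satisfy $\|(T_i-\tilde T_i)x_l\|\le\eta$. For large $C_1$, the number of rounded tuples is at most

$$(96dkN^2)^{mdk}\le2^{mN/2}.$$

So one tuple $(\tilde T_i)$ arises from at least $2^{mN/2}$ sets $\Omega$.

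The Sauer–Shelah lemma [17, Chapter 10] states that a family of more than $\sum_{i<m}\binom Mi$ subsets of an $M$-element set shatters some set of size $m$. Since $2^{mN/2}>(eN)^m$, our sets $\Omega$ shatter some $\Sigma\subset[m]\times[N]$ of size $m$.

For $\alpha=(i,l)\in\Sigma$, put $z_\alpha=\tilde T_ix_l$. Given $\alpha$, choose one of our sets $\Omega$ with $\Omega\cap\Sigma=\Sigma\setminus\{\alpha\}$. In its host, $\|z_\alpha\|\ge1/\gamma-\eta$, while $\|z_\beta\|\le1+\eta$ for $\beta\ne\alpha$. The ratio of these bounds is at least $\zeta:=(1+1/\gamma)/2$. A scaled norming functional $\phi_\alpha$ of $z_\alpha$ therefore satisfies

$$\phi_\alpha(z_\alpha)=\zeta,\qquad|\phi_\alpha(z_\beta)|\le1\quad(\beta\in\Sigma\setminus\{\alpha\}).$$

*Step 2: a rank bound.* Let $F$ be a polynomial of degree $s$ with $|F|\le1$ on $[-1,1]$. The matrix $G=(F(\phi_\alpha(z_\beta)))_{\alpha,\beta\in\Sigma}$ has rank at most $\binom{d+s}s$. Its rank is also at least $(\operatorname{tr}G)^2/\|G\|_F^2$. Hence

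$$\binom{d+s}s\ge\tfrac12\min\{m,F(\zeta)^2\}. \tag{4.6}$$

Suppose first that $\rho\ge1/100$. We have $\operatorname{arccosh}(1/\gamma)=\operatorname{artanh}(e^{-\rho})\ge e^{-\rho}$, and the half-angle formula gives $\operatorname{arccosh}\zeta\ge e^{-\rho}/2$. Take the Chebyshev polynomial of degree $s=\lceil2e^\rho L\rceil$. Then $F(\zeta)\ge m/2$, so (4.6) gives $m/2\le(e(1+s/d))^d$. If $u=L/d\ge1$, taking logarithms yields $u/2\le3+\rho+\log u$. Thus $u\le C\rho$ in all cases, that is, $d\ge cL/\rho$.

Suppose next that $\rho<1/100$. Then $\rho\le\gamma^2\le2\rho$, so $1/(8\rho)\le\zeta^2\le1/\rho\le k$. Take $F(u)=u^s$ with $s=\lfloor L/\log k\rfloor\ge1$. Since $\zeta^{2s}\le m$, inequality (4.6) gives $(e(1+d/s))^s\ge\zeta^{2s}/2$. Hence $1+d/s\ge1/(16e\rho)$, and $d\ge s/(100\rho)$.

In both cases $d\ge cL/(\rho\log k)$. The result follows from $\rho\le C\log(kL)/k$. ∎

### 4.4. Proofs of the main theorems

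*Proof of Theorem 2.2.* The zero subspace is separating and has codimension at most $mk$. Together with Theorem 3.4 and Lemma 2.4, this gives both upper bounds.

For large $k$, apply Proposition 4.3 with $k-1$ in place of $k$ and with $\min\{m,\lfloor10^{-6}\sqrt{k-1}\rfloor\}$ classes. This gives the lower bound for $\hat d(m,k)$ and, by Lemma 2.4, for $d(m,k)$. For bounded $k$, the trivial lower bound $k$ suffices. ∎

*Proof of Theorem 2.3.* Put $\ell=\log\log n\ge1$. If $\log m\le k^{1/4}$, then $\log m\log^2k\le C\sqrt k$. Otherwise $\log k\le4\ell$. In either case Theorem 3.4 gives $d(m,k,n)\le Ck(\sqrt k+\log m)\ell^2$. The bound $mk$ and Proposition 3.5 complete the upper estimate.

For the lower estimate, let $m_0=\lfloor c_0\min\{m,\sqrt k,\ell^{-1}\log n\}\rfloor$, where $c_0$ is a small absolute constant. If $m_0\ge2$, then $k$ is large, and Proposition 4.3 applies with $m_0$ classes and with $k-1$ in place of $k$. Since $k\le\sqrt n$ and $m_0\log k\le(\log n)^2$, it uses at most

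$$\sqrt n\,\exp(2Cm_0\ell)\le n$$

samples. If $m_0<2$, we use the trivial bound $k$. Thus

$$d(m,k,n)\ge ck\min\{m,\ \sqrt k,\ \ell^{-1}\log n\}.$$

This proves the theorem if $\log m\le\sqrt k$ or if $m$ is bounded by an absolute constant.

In the remaining case, $m$ is large and $k<\log^2m$. Apply Proposition 4.4 with $\lfloor\sqrt m\rfloor\ge k$ classes. It uses at most $\sqrt m\,(\log m)^C\le m\le n$ samples and gives

$$d(m,k,n)\ge\frac{ck\log m}{(\log\log m)^2}\ge\frac{ck(\sqrt k+\log m)}{2\ell^2}.\qquad∎$$

## 5. Comparison with random projections

The hard training sets above have classes of different shapes. Part (i) below shows that this is necessary. Part (ii) shows that uniformly random projections do not attain the bound of Theorem 2.2.

**Proposition 5.1.** *Let $m,k\ge2$.*

(i) *If all class norms are isometric to one $k$-dimensional normed space, then $d(X)\le2k$. This holds, for example, when every class consists of $k$ linearly independent samples.*

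(ii) *Let the classes be mutually orthogonal, each consisting of the points $\{\pm k^{-1/2}\}^k$ in its own copy of $\mathbb R^k$. If $d\le ck\min\{m,k\}$, then a uniformly random $P$ is exact with probability at most $1/4$.*

*Proof.* (i) Identify all classes with the common space, and put $\theta_i=\pi i/m$. The equations $\sum_ih_i\cos\theta_i=\sum_ih_i\sin\theta_i=0$ define a subspace of codimension at most $2k$. On it,

$$h_j=-\sum_{i\ne j}\cos(\theta_i-\theta_j)h_i,$$

and $|\cos(\theta_i-\theta_j)|<1$ for $i\neq j$. So the subspace is separating.

(ii) Each class norm is $\sqrt k\,\|\cdot\|_\infty$. The subspace $\mathcal N_P$ is distributed as the kernel of a standard Gaussian matrix $[G_1,G']$, where $G_1$ has $k$ columns and $G'$ has $M=(m-1)k$ columns. Symmetrization and contraction [13] give

$$\mathbb E\sup_{|z|=1}\Big|\|G'^Tz\|_1-\sqrt{2/\pi}\,M\Big|\le4\sqrt{Md}.$$

For $d\le cM$, Markov's inequality shows that, with probability at least $3/4$, both $\|G'^Tz\|_1\ge M|z|/2$ for all $z$ and $|G_1e_1|^2\le8d$.

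On this event, duality gives $h'=(h_2,\dots,h_m)$ with $G'h'=-G_1e_1$ and $\|h'\|_\infty\le6\sqrt d/M$. If also $d\le k^2/36$, then

$$\sum_{i\ge2}\|h_i\|_\infty\le\frac{6\sqrt d}{k}\le1=\|e_1\|_\infty .$$

So $(e_1,h')$ violates (2.2). ∎

With $m=k$ classes, random projections can therefore need dimension of order $k^2$, while the optimal worst-case order is $k^{3/2}$.

## 6. Conclusions

For noise-free SRC on independent subspaces, the worst-case dimension of the best projection has order $k\min\{m,\sqrt k\}$ when $\log m\le\sqrt k/\log^2k$. In that range the same formula answers the finite form of Mazur's problem. The lower bounds apply to any method that outputs a linear projection for (2.1), including DPRC. The level $k^{3/2}$ is reached only by large training sets: $\exp(O(\sqrt k\log k))$ samples suffice by Proposition 4.3, and $\exp(c\sqrt k)$ are necessary by Proposition 3.5. For smaller sample sizes $n\ge\max\{m,k^2,16\}$, Theorem 2.3 shows that the familiar dimension $k\log n$, capped at $mk$, is optimal in the worst case up to iterated logarithms.

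We have not removed the factor $(\log\log n)^2$ from Theorem 2.3. We also do not claim that Algorithm 3.1 runs in polynomial time, or that the DPRC objective finds a projection of optimal dimension.
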